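# Tractable Inference for Noisy Lattice Processes That Almost Factorize

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored monitoring tracks a dynamic Bayesian network (DBN) by repeatedly discarding correlations, and its accuracy is limited by what it discards. We show that, for a natural class of processes, a sufficiently small constant loss already makes inference to arbitrary accuracy tractable. The class consists of time-invariant DBNs on a lattice of fixed dimension, with a product prior, single-variable sensors, and all prior and transition table entries at least some $p>0$. There are constants $R$ and $\varepsilon$, independent of the size of the network, with the following property. Suppose that during the first $R$ steps the belief state on each ball of radius $R$ is within expected relative entropy $\varepsilon$ of a product. Then any filtering or smoothing marginal, at any time, can be computed to expected error $\delta$ in time polynomial in $1/\delta$. The joint belief state over $n$ variables can be represented to expected relative entropy $\delta$ in time polynomial in $n/\delta$. No separate bound is placed on the strength of the interactions or of the sensors. The threshold $\varepsilon$ that we obtain is very small.

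## 1 Introduction

A program that watches a large stochastic system has to answer questions about variables that it cannot see. The answers are determined by the *belief state*, the conditional distribution of the current state given the evidence. For a system of $n$ variables this distribution has exponential size. A compact DBN for the dynamics does not remove the difficulty, because dependencies spread through the network as time passes.

Boyen and Koller [5] proposed to replace the belief state, at every step, by a product of small marginals. They showed that noise in the dynamics contracts relative entropy, so that old approximation errors fade. The expected error is then at most the error of one projection divided by a mixing rate.

This guarantee leaves an error floor. In a spatially extended system, the error of one projection typically grows with $n$, and the guarantee says nothing about what more computation could achieve. One would like to know whether a process that almost factorizes is actually easy. The alternative is that the small discarded correlations conceal a hard inference problem. Evidence makes this a real possibility: conditioning on local observations can create long memory even in a process that has none [17].

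In this paper we prove that such a process is easy, provided that it is noisy, time-invariant and laid out on a lattice, with a product prior and single-variable sensors. Our hypothesis concerns only neighborhoods of constant radius during a constant number of initial steps. It asks that the belief state there be within a small constant of a product, on average over the evidence. Alternatively, it asks the same of the distributions that the factored monitor projects, which can be checked by a local computation.

Under either hypothesis, every marginal at every time can be computed to expected error $\delta$ in time polynomial in $1/\delta$. The algorithm reads only the evidence within distance $O(\log(1/\delta))$ of the query. In particular, smoothing from a short two-sided window is justified for these processes, as Boyen and Koller hoped. Earlier guarantees of exponential accuracy for local filters [15, 16, 18] assume weak interactions or a special model structure. Our hypothesis does not refer to the mechanism that keeps the beliefs nearly independent.

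The proof has three parts. We first localize the contraction argument, so that it controls a single variable however large the error is elsewhere. We then show that replacing several regions of the process by samples from the factored monitor has multiplicatively small effects. Finally, a linear program turns these estimates, which hold only on average over the evidence, into an algorithm.

The constants make this a result about complexity, and we do not propose the algorithm for practical use. The geometry also matters. On general graphs of bounded degree, the factored monitor can lose nothing locally while the process encodes a noisy parity problem.

## 2 Basic framework

Fix $d$, $m$ and $p>0$. *Constants* depend only on these three numbers. A *network* has a set $V$ of $n$ variables, each located at a point of $\mathbb Z^d$, with at most $m$ variables per point. Distances are $\ell_\infty$ distances between locations. The ball $B(v,r)$ is the set of variables within distance $r$ of $v$, and is empty for $r<0$. Thus $|B(v,r)|\le m(2r+1)^d$.

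Each variable takes $q\ge2$ values. We call $(t,v)$ a *node* and write $X^{(t)}_v$ for its value. The process is specified as follows.

- The prior is a product $\lambda=\bigotimes_v\lambda_v$, and each $\lambda_v$ has entries at least $p$.
- Given the past, the $X_v^{(t+1)}$ are independent with distributions $\mathcal T_v[\,\cdot\mid X^{(t)}_{B(v,1)}]$. These tables have entries at least $p$.
- Each node emits a reading $Y_v^{(t)}$ from a finite set, independently, with distribution $\mathcal O_v[\,\cdot\mid X_v^{(t)}]$. A sensor may be exact, noisy or uninformative.

The tables may depend on $v$ but not on $t$. Any fixed interaction range can be accommodated by rescaling and increasing $m$. A cluster of bounded size can be treated as one variable. We write $\sigma^{(t)}=P[X^{(t)}\mid Y^{(<t)}]$ and $\sigma^{(t\bullet)}=P[X^{(t)}\mid Y^{(\le t)}]$, and use subscripts for marginals.

The *factored monitor started at time $s$* sets $\psi^{(s)}=\lambda$ and repeats three operations. It conditions $\psi^{(t)}$ on $Y^{(t)}$, obtaining a product $\psi^{(t\bullet)}$. It propagates this through $\mathcal T$, obtaining $\hat\psi^{(t+1)}$. It then lets $\psi^{(t+1)}$ be the product of the marginals of $\hat\psi^{(t+1)}$.

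This is the scheme of [5] with projection placed before conditioning, as in [10, 15]. Each $\psi^{(t)}_v$ has entries at least $p$, and depends on a reading $Y_u^{(t-j)}$ only if $j\ge1$ and $u\in B(v,j)$.

Let $\mathcal C[\varphi]=D[\varphi\|\bigotimes_u\varphi_u]$ be the relative entropy lost when $\varphi$ is replaced by the product of its marginals. It cannot increase when variables are dropped.

**Definition 1** A network is *$(R,\varepsilon)$-factorizable* if
$$E\,\mathcal C[\sigma^{(t)}_{B(v,R)}]\le\varepsilon\qquad\text{for all } v \text{ and } 1\le t\le R.$$
It *passes the $(R,\varepsilon)$ test* if the same holds with $\hat\psi^{(t)}$ in place of $\sigma^{(t)}$, for the monitor started at time $0$. Both expectations are over the readings of the true process. □

We use the following standard properties of relative entropy [5, 6], along with the chain rule.

**Fact 1** *(a) Applying one stochastic map to both arguments does not increase $D$.*

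*(b) $D$ is jointly convex. In particular, if $\psi$ is determined by the information $\mathcal A$, then $E\,D[P[U\mid\mathcal A]\|\psi]$ does not decrease when $\mathcal A$ is enlarged.*

*(c) Conditioning both arguments on a reading from a common sensor does not increase $D$ in expectation, when the reading is generated under the first argument.*

*(d) $\|\varphi-\psi\|_1\le\sqrt{2D[\varphi\|\psi]}$.*

To avoid special cases near time $0$, we add independent, unobserved slices with distribution $\lambda$ at as many negative times as needed. Nodes at times $t\le0$ have no parents. A monitor started at a negative time equals $\lambda$ through time $0$, and then agrees with the monitor started at $0$.

## 3 Local contraction

A bound on the marginal error near $v$ does not survive conditioning, since a distant reading can act on $v$ through a long-range correlation. We therefore compare the monitor with an observer who already knows all distant variables exactly. We also need the comparison for altered versions of the process.

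**Definition 2** In a *modified process*, some nodes are *cut*. A cut node ignores its parents and is drawn independently from a distribution, with entries at least $p$, that is determined by earlier readings. The other nodes and all sensors are unchanged. The process may begin from any state and any history of readings. □

Fix a modified process, a monitor $\psi$, a variable $v$ and an integer $L\ge4$. Put
$$B_r=B(v,r),\qquad \gamma=pq/2\le 1/2,\qquad \kappa=L^{-1/2},\qquad z=1-\kappa .$$
Let $\mathcal G_t$ consist of all readings before time $t$ and all values outside $B_L$ before time $t$. Define
$$g_t(r)=E\,D\big[P[X^{(t)}_{B_r}\mid\mathcal G_t,X^{(t)}_{V\setminus B_r}]\,\big\|\,\psi^{(t)}_{B_r}\big],\qquad \Phi_t=\sum_{r\ge0}z^rg_t(r).$$
Since $g_t(r)\le|B_r|\ln(1/p)$, we always have
$$\Phi_t\le W:=\ln(2/p)\sum_{r\ge0}z^{r/2}m(2r+1)^d=O(L^{(d+1)/2}).$$

After a transition, it is easy to control a ball that is separated from the revealed variables by a hidden shell. The difficulty is to reveal the shell too. Intuitively, a dependency that reaches far from $v$ has to cross many shells, and the noise has a chance to destroy it in each one.

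**Lemma 2** *Suppose that every cut node $(t+1,u)$ with $u\in B_L$ is drawn from $\psi_u^{(t+1)}$. Then*
$$\Phi_{t+1}\le z\Phi_t+2We^{-\gamma\sqrt L/2}+\sqrt L\,\xi_{t+1},$$
*where $\xi_{t+1}=(6/p)^{|B_L|}\big(2E\,\mathcal C[\hat\psi^{(t+1)}_{B_L}]\big)^{1/2}$.*

**Proof** *Evidence.* For $r\le L$, let $\mathcal H_r$ consist of $\mathcal G_{t+1}$ and $X^{(t)}_{V\setminus B_r}$. This is the information in the definition of $g_t(r)$ together with $Y^{(t)}$. The new readings outside $B_r$ say nothing more about $B_r$, so Fact 1(c) gives
$$E\,D\big[P[X^{(t)}_{B_r}\mid\mathcal H_r]\,\|\,\psi^{(t\bullet)}_{B_r}\big]\le g_t(r).\tag{1}$$

*Separating the noise.* A distribution $\mu$ with entries at least $p$ can be written as $\gamma\cdot\mathrm{unif}+(1-\gamma)\mu^\circ$, where $\mu^\circ$ has entries at least $p/2$. We may therefore generate slice $t+1$ in two stages. First draw a *draft* $Z_u$ of each variable from the corresponding $\mu^\circ$. Then overwrite each draft by a uniform value, independently with probability $\gamma$.

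Let $\chi=\bigotimes_u(\psi_u^{(t+1)})^\circ$, and for $S\subseteq V$ put
$$f(S)=E\,D\big[P[Z_S\mid\mathcal G_{t+1}]\,\|\,\chi_S\big].$$
For disjoint $A$ and $S$, the chain rule gives
$$f(A\cup S)-f(S)=E\,D\big[P[Z_A\mid\mathcal G_{t+1},Z_S]\,\|\,\chi_A\big].\tag{2}$$
This increment lies between $0$ and $|A|\ln(2/p)$, and is nondecreasing in $S$ by Fact 1(b). Thus $f$ is monotone and supermodular.

Let $S_\beta$ omit each variable independently with probability $\beta$, and set
$$G_r(\beta)=E\,[f(S_\beta)-f(S_\beta\setminus B_r)].$$
Then
$$g_{t+1}(r)\le G_r(\gamma).\tag{3}$$
To see this, tell the observer in $g_{t+1}(r)$ which variables outside $B_r$ were overwritten. This cannot decrease the divergence. Both arguments of $D$ are now mixtures, with the same weights, over the set overwritten inside $B_r$. Joint convexity and (2) give (3).

*A hidden shell.* Let
$$M_r=f(B_{r-2}\cup(V\setminus B_r))-f(V\setminus B_r),$$
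so that $M_0=M_1=0$. Take $2\le r\le L$. The parents of the drafts outside $B_r$ lie outside $B_{r-1}$. Given $\mathcal H_{r-1}$, those drafts are therefore independent of $Z_{B_{r-2}}$. By (2) and Fact 1(b),
$$M_r\le E\,D[K\varphi\,\|\,\chi_{B_{r-2}}],$$
where $\varphi=P[X^{(t)}_{B_{r-1}}\mid\mathcal H_{r-1}]$ and $K$ is the stochastic map from $X^{(t)}_{B_{r-1}}$ to $Z_{B_{r-2}}$. Writing $\pi=K\psi^{(t\bullet)}_{B_{r-1}}$, we have
$$D[K\varphi\|\chi_{B_{r-2}}]\le D[K\varphi\|\pi]+\max\ln(\pi/\chi_{B_{r-2}}).$$
The first term has expectation at most $g_t(r-1)$, by Fact 1(a) and (1). The second is at most $(2/p)^{|B_L|}\|\pi-\chi_{B_{r-2}}\|_1$.

Overwriting turns $\chi$ into $\psi^{(t+1)}$. It turns $\pi$ into the product of $\hat\psi^{(t+1)}$ on the uncut variables and $\psi^{(t+1)}$ on the cut ones. By Fact 1(d), the two results differ on $B_{r-2}$ by at most $(2\mathcal C[\hat\psi^{(t+1)}_{B_L}])^{1/2}$. Overwriting one variable is an invertible linear map, whose inverse has $\ell_1$ norm at most $(1+\gamma)/(1-\gamma)\le3$. With Jensen's inequality, we obtain $M_r\le g_t(r-1)+\xi_{t+1}$.

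For $r>L$ we use $M_r\le|B_r|\ln(2/p)$. Summing,
$$M:=\sum_rz^rM_r\le z\Phi_t+\xi_{t+1}/\kappa+z^{L/2}W.\tag{4}$$

*Revealing the shell.* Write $\partial_uf(S)=f(S\cup\{u\})-f(S\setminus\{u\})$ and $I_u(\beta)=E\,\partial_uf(S_\beta)$. Remove from $S$ first the shell $B_r\setminus B_{r-2}$ and then $B_{r-2}$. Supermodularity and monotonicity bound the two resulting decreases of $f$, and give
$$G_r(\beta)\le\sum_{u\in B_r\setminus B_{r-2}}I_u(\beta)+M_r.\tag{5}$$
On the other hand, differentiation in $\beta$ gives
$$-G_r'(\beta)=\sum_{u\in B_r}I_u(\beta)+\sum_{u\notin B_r}E\,[\partial_uf(S_\beta)-\partial_uf(S_\beta\setminus B_r)]\ \ge\sum_{u\in B_r}I_u(\beta),\tag{6}$$
again by supermodularity.

Put $\Psi=\sum_rz^rG_r$ and $I=\sum_uz^{\mathrm{dist}(u,v)}I_u$. Each variable belongs to two shells, so (5) gives $\Psi\le2I+M$. Inequality (6) gives $-\Psi'\ge I/\kappa$. Hence $(\Psi-M)'\le-(\Psi-M)/(2\kappa)$. Since $\Psi(0)\le W$, inequality (3) yields
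$$\Phi_{t+1}\le\Psi(\gamma)\le M+We^{-\gamma/(2\kappa)}.$$
Now apply (4) and $z^{L/2}\le e^{-\gamma\sqrt L/2}$. ∎

Iterating the lemma shows that the monitor becomes accurate at $v$ from any starting condition.

**Theorem 3** *Suppose the network passes the $(3L,\varepsilon)$ test. Let $\psi$ start at time $s$, and let $s+L\le t\le s+3L$. Consider a modified process begun before time $s$, in which every cut node in $(t-L,t]\times B_L$ is drawn from its marginal under $\psi$. Then*
$$E\,D\big[P[X^{(t)}_v\mid\mathcal G_t,X^{(t)}_{V\setminus\{v\}}]\,\|\,\psi^{(t)}_v\big]\le\eta:=3\sqrt L\,We^{-\gamma\sqrt L/2}+C_L\sqrt\varepsilon,$$
*where $C_L$ depends only on $L,d,m,p$.*

**Proof** Let $t-L<t'\le t$. The loss $\mathcal C[\hat\psi^{(t')}_{B_L}]$ is zero if $t'\le0$. Otherwise it is a nonnegative function of the readings at the nodes of $A=[s_+,t')\times B_{4L}$, where $s_+=\max(s,0)$.

An assignment of values and readings to $A$ has probability at most $\prod_A\mathcal O[y\mid x]$ in the modified process. It has probability at least $p^{|A|}\prod_A\mathcal O[y\mid x]$ in the original process started from $\lambda$ at time $s_+$. Both statements follow by generating the nodes in order. Time invariance and the test therefore give
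$$E\,\mathcal C[\hat\psi^{(t')}_{B_L}]\le p^{-|A|}\varepsilon,\qquad |A|\le3Lm(8L+1)^d.$$

Apply Lemma 2 for $L$ steps, beginning with $\Phi_{t-L}\le W$. This gives
$$\Phi_t\le z^LW+2\sqrt L\,We^{-\gamma\sqrt L/2}+L\max_{t'}\xi_{t'}\le\eta.$$
By the chain rule, the left side of the theorem is at most $g_t(0)\le\Phi_t$. ∎

The lemma also lets us pass from the hypothesis on exact beliefs to the test.

**Lemma 4** *For all $R$ and $\varepsilon>0$ there are $R'$ and $\varepsilon'>0$, depending only on $R,\varepsilon,d,m,p$, such that every $(R',\varepsilon')$-factorizable network passes the $(R,\varepsilon)$ test.*

**Proof** Otherwise there is a sequence of networks that fail the test, the $j$th of which is $(j,1/j)$-factorizable. We obtain a contradiction by proving, by induction on $t$, that
$$\sup_vE\,\mathcal C[\hat\psi^{(t)}_{B(v,r)}]\to0\quad\text{as } j\to\infty,\text{ for each fixed } r.$$

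Assume this at times $1,\dots,t$, where $t\ge0$. Apply Lemma 2 to the original process and the monitor started at $0$, for which $\Phi_0=0$. For every fixed $L$,
$$\limsup_j\sup_v\Phi_t\le2tWe^{-\gamma\sqrt L/2}.$$
By (1) and Fact 1(b), $E\,D[\sigma^{(t\bullet)}_{B_r}\|\psi^{(t\bullet)}_{B_r}]\le g_t(r)\le2^r\Phi_t$ whenever $r\le L$. As $L$ is arbitrary, this expected divergence tends to zero, uniformly in $v$.

Facts 1(a) and 1(d) now give $E\|\sigma^{(t+1)}_{B_{r-1}}-\hat\psi^{(t+1)}_{B_{r-1}}\|_1\to0$. By hypothesis, $E\,\mathcal C[\sigma^{(t+1)}_{B_{r-1}}]\to0$. Since $\mathcal C$ is bounded and uniformly continuous on distributions over a bounded number of variables, the claim follows at time $t+1$. ∎

## 4 Compound cuts

Theorem 3 says that cutting one node is almost undetectable. We now cut whole regions, and show that the effects of separate regions multiply.

We first fix the constants. Let
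$$\Delta=3^{d+1}-1,\qquad N=3\cdot10^d,\qquad\theta=512^{-\Delta},\qquad\rho=(\theta/2)^N.$$
Choose $L$ large, and then $\varepsilon$ small, so that
$$m(4L)^{d+1}\sqrt{2\eta}\le\rho.\tag{7}$$
This is possible because $W$ is polynomial in $L$. Throughout this section the network passes the $(3L,\varepsilon)$ test, and the process stops at a horizon $\tau$.

The test describes only a recently started monitor, so we restart periodically. *Epoch* $i$ is the time interval $[2Li,2L(i+1))$. *Monitor* $i$ starts at time $2Li-L$. For a set $H$ of nodes, let $P_H$ be the process in which each node of $H$ is cut and drawn from the monitor of its own epoch. The true process is $P_\emptyset$.

Tile $\mathbb Z^d$ by a grid of cubes of side $2L$. A *block* is the set of nodes in one epoch and one cube, and we ignore empty blocks. Two blocks are *neighbors* if their indices differ by at most one in each of the $d+1$ coordinates. A block has at most $\Delta$ neighbors.

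**Definition 3** The *tent* of the block with epoch $i$ and cube $\Lambda$ consists of the nodes $(t,u)$ in epochs $i-2$, $i-1$ and $i$ with
$$\mathrm{dist}(u,\Lambda)\le2L+1+(2L(i+1)-t).$$
Its *input* is the state just before epoch $i-2$, together with all readings up to that time. Its *output* consists of its readings, the values in its last slice, and its values at distance more than $2L$ from $\Lambda$. □

A tent widens by one unit per step into the past. Its nodes, including the cut ones, can therefore be generated from its input alone. The rest of the process depends on the tent only through its output.

**Lemma 5** *For every block $b$, every $H$ and every input, the distributions of the output of the tent of $b$ under $P_H$ and $P_{H\cup b}$ differ by at most $\rho$ in $\ell_1$.*

**Proof** Let $A$ be the set of nodes in the second half of epoch $i-1$ that lie within distance $L$ of $\Lambda$. We pass from $H$ to $H\cup b$ one node at a time. First remove the cuts in $A$, then add the cuts in $b$, and finally restore the cuts in $A$. This takes at most $2|A|+|b|\le m(4L)^{d+1}$ changes.

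Theorem 3 applies at each changed node $(t,v)$, in the process where that node is uncut. If $(t,v)\in A$, we use monitor $i-1$, since $(t-L,t]$ lies in epoch $i-1$. If $(t,v)\in b$, we use monitor $i$, since the relevant nodes of the preceding epoch lie in $A$ and are currently uncut.

Cutting $(t,v)$ preserves the distribution of $(\mathcal G_t,X^{(t)}_{V\setminus\{v\}})$, and replaces the conditional distribution of $X_v^{(t)}$ by $\psi_v^{(t)}$. It therefore changes the distribution of $(\mathcal G_t,X^{(t)})$ by at most $\sqrt{2\eta}$.

Since $v$ is within distance $L$ of $\Lambda$, all output produced before time $t$ belongs to $\mathcal G_t$. The remaining output is generated from $(\mathcal G_t,X^{(t)})$ by the same rule in both processes. Each change thus moves the distribution of the output by at most $\sqrt{2\eta}$, and (7) completes the proof. ∎

Now fix a query node and an integer $k\ge1$. Let $b_0$ be the block that contains the query. The *window* consists of the nodes within distance $2L(k+6)$ of the query in both time and space. It contains the tent of every block within $k$ steps of $b_0$. Let $F$ be any set of nodes outside the window.

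A *labeling* is a map $\omega:S\to\{0,1\}$, where $S$ is a set of blocks, other than $b_0$, within $k$ steps of $b_0$. Let $|\omega|$ be the number of ones. Label $0$ stands for "cut", and label $1$ stands for "uncut minus cut". Formally, we identify a set of blocks with its union and define
$$Q_\omega=\sum_{J\subseteq\omega^{-1}(1)}(-1)^{|J|}P_{\omega^{-1}(0)\cup J}.$$
We regard $Q_\omega$ as a signed measure on triples $(a,y,x_F)$, consisting of the value of the query, all readings, and the values in $F$. For an unlabeled block $b\ne b_0$, the definition gives
$$Q_\omega=Q_{\omega,b\mapsto0}+Q_{\omega,b\mapsto1}.\tag{8}$$

**Theorem 6** *Every labeling satisfies $\|Q_\omega\|_1\le\rho^{-1}\theta^{|\omega|}$.*

**Proof** Divide the blocks into $N$ classes, by epoch modulo $3$ and cube index modulo $10$. Tents in one class are disjoint. Indeed, a tent spans three epochs and extends at most $8L+1$ from its cube, while distinct cubes of a class are more than $18L$ apart.

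Take the class with the most blocks labeled $1$. From these blocks discard the one, if any, whose tent contains the query. The remaining set $\Gamma$ has at least $|\omega|/N-1$ members, and its tents contain neither the query nor a node of $F$.

Fix $J\setminus\Gamma$, and generate the process in periods of three epochs aligned with these tents. In each period, first generate the tents of $\Gamma$, which are independent given their common input, and retain only their outputs. Then generate the rest of the period. This expresses the distribution of $(a,y,x_F)$ as a composition of stochastic maps. For $b\in\Gamma$, only the map of its own tent depends on whether $b\in J$.

The alternating sum over $J\cap\Gamma$ replaces each of these tent maps by a difference of two maps. By Lemma 5, every row of such a difference has $\ell_1$ norm at most $\rho$. The sum therefore has norm at most $\rho^{|\Gamma|}$. Adding over the choices of $J\setminus\Gamma$ gives at most $2^{|\omega|}\rho^{|\omega|/N-1}=\rho^{-1}\theta^{|\omega|}$. ∎

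Cuts are useful because they separate the query from the rest of the network. Call $b_0$ and the blocks labeled $1$ *active*. A labeling with domain $S$ is *closed* if every neighbor of an active block lies in $S\cup\{b_0\}$.

**Lemma 7** *Fix $y$ and $x_F$. For each closed labeling $\omega$ with domain $S$,*
$$Q_\omega(a,y,x_F)=w_\omega(a)\,\zeta^*_S,$$
*where $\zeta^*_S$ depends on neither $a$ nor the labels. The vector $w_\omega$ does not depend on $F$ or $x_F$. It can be computed from the tables and readings in the window with $2^{O(|S|+1)}$ arithmetic operations.*

**Proof** Once $y$ is fixed, the monitors' beliefs are fixed numbers. Each $P_H(a,y,x_F)$ is then a sum over node values of a product with one factor per node. The factor of an uncut node involves that node and its parents. The factor of a cut node involves only the node itself.

Let $U$ consist of the nodes outside $S\cup\{b_0\}$, and let $\bar U$ consist of $U$ and its parents. A node and its parent lie in equal or neighboring blocks, and so do two nodes with a common parent. Since $\omega$ is closed, the nodes of active blocks and their parents all lie outside $\bar U$. In particular, the nodes of $\bar U\setminus U$ are in blocks labeled $0$, and are cut.

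In every term of $Q_\omega$, the sum therefore splits into a sum over $\bar U$ times a sum over its complement. The first involves $x_F$, and is the same for all terms of all closed labelings with domain $S$. Call it $\zeta_S^*$. The second involves $a$ and only $O(|S|+1)$ nodes. Its alternating sum over $J$ is $w_\omega(a)$. Each monitor belief that it needs is determined by the tables and readings within distance $3L$ of the corresponding node. ∎

## 5 Efficient monitoring

Theorem 6 bounds a sum over all possible evidence. For the evidence actually observed, some terms may be large, so it does not guarantee that a series expansion converges. We instead treat the normalized terms as unknowns, and show that their linear relations almost determine the answer.

### 5.1 Local queries

We build a tree whose vertices are pairs $(\omega,\omega')$ of labelings with a common domain $S$. The root is the pair of empty labelings. Call a block *lit* if it is active in either labeling.

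- If every neighbor of a lit block lies in $S\cup\{b_0\}$, the pair is a *closed leaf*.
- Otherwise, if $|S|=k$, the pair is an *open leaf*.
- Otherwise, take the first block $b\notin S\cup\{b_0\}$, in a fixed order, that neighbors a lit block. The pair has four children, one for each way of labeling $b$ in $\omega$ and $\omega'$.

The tree has at most $4^k$ leaves and $2\cdot4^k$ vertices. It is symmetric under exchange of the two labelings, so at most $2\cdot4^k$ labelings occur in it.

Introduce an unknown vector $h_\omega\in\mathbb R^q$ for each of these labelings, and an unknown scalar $\zeta_S$ for each domain. Impose the following constraints.

1. $h_\emptyset$ is a probability distribution.
2. $h_\omega=h_{\omega,b\mapsto0}+h_{\omega,b\mapsto1}$ whenever a pair containing $\omega$ is split at $b$.
3. $h_\omega=\zeta_Sw_\omega$ whenever $\omega$ belongs to a closed leaf with domain $S$.
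4. $\|h_\omega\|_1\le8^k\rho^{-1}\theta^{|\omega|}$.

This is a linear program of size $2^{O(k)}$. The algorithm returns $h_\emptyset$ from any feasible solution, or the uniform distribution if there is none. In running times we assume rational tables and suppress a polynomial factor in the bit length of their entries.

**Theorem 8** *For all $d,m,p$ there are constants $R$, $\varepsilon_0>0$ and $C$ with the following property. Let a network as in Section 2 be $(R,\varepsilon_0)$-factorizable, or let it pass the $(R,\varepsilon_0)$ test. Given $v$, $0\le t\le\tau$ and $0<\delta<1/2$, a deterministic algorithm computes in time $\delta^{-C}$ a distribution $\mu$ such that*
$$E\,\big\|P[X_v^{(t)}\mid Y^{(\le\tau)}]-\mu\big\|_1\le\delta.$$
*It reads only the tables and readings in a window of radius at most $C\ln(1/\delta)$ about $(t,v)$. The bound remains valid if:*

*(i) the exact posterior is also conditioned on the values of any fixed set $F$ of nodes outside the window;*

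*(ii) the sensors in slice $\tau$ are replaced by other known single-variable sensors; or*

*(iii) $t>C\ln(1/\delta)$ and the process is started from an arbitrary, unknown distribution in place of $\lambda$.*

**Proof** By Lemma 4, we can choose $R$ and $\varepsilon_0$ so that either hypothesis implies the $(3L,\varepsilon)$ test of Section 4.

We first show that the true posterior is usually feasible. For the realized $(y,x_F)$, put
$$h^*_\omega(a)=Q_\omega(a,y,x_F)/P(y,x_F).$$
Then $h^*_\emptyset$ is the desired posterior. Constraints 2 and 3 hold by (8) and Lemma 7, with $\zeta_S=\zeta_S^*/P(y,x_F)$. When we take expectations the denominator cancels, so Theorem 6 gives
$$E\|h^*_\omega\|_1\le\|Q_\omega\|_1\le\rho^{-1}\theta^{|\omega|}.$$
By Markov's inequality and a union bound, constraint 4 fails with probability at most $2\cdot4^k8^{-k}=2^{1-k}$.

We next show that any two feasible solutions $(h,\zeta)$ and $(h',\zeta')$ nearly agree. Repeated use of constraint 2 gives the matrix identity
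$$h_\emptyset\otimes h'_\emptyset=\sum_{\text{leaves }(\omega,\omega')}h_\omega\otimes h'_{\omega'}.$$
A closed leaf contributes $\zeta_S\zeta'_S\,w_\omega\otimes w_{\omega'}$. Its mirror image contributes the transpose, so the sum over closed leaves is a symmetric matrix.

At an open leaf, each of the $k$ labeled blocks neighbors a lit block. There are at most $|\omega|+|\omega'|+1$ lit blocks, so $|\omega|+|\omega'|\ge k/\Delta-1$. Subtracting the transpose of the identity and applying constraint 4, we obtain, in the entrywise norm,
$$\|h_\emptyset\otimes h'_\emptyset-h'_\emptyset\otimes h_\emptyset\|_1\le2\cdot4^k\cdot64^k\rho^{-2}\theta^{k/\Delta-1}=\frac{2^{1-k}}{\rho^2\theta}.$$
The row sums of the matrix on the left form the vector $h_\emptyset-h'_\emptyset$, which therefore obeys the same bound.

The expected error is thus at most $2^{1-k}(\rho^{-2}\theta^{-1}+2)$. Taking $k=\log_2(1/\delta)+O(1)$ gives the stated accuracy, running time and window radius.

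We allowed $F$ throughout, which proves (i). For (ii), the readings in slice $\tau$ enter no monitor belief or projection loss used in the argument. For (iii), all relevant tents begin after time $0$, and Lemma 5 holds for every input. ∎

By part (i), revealing the whole process outside the window changes the posterior by at most $2\delta$ in expectation. So the exact filter and smoother forget exponentially fast, in both time and space, at a rate independent of $n$.

### 5.2 The entire belief state

We can now remove the error floor in the measure used in [5], the relative entropy between entire belief states.

**Corollary 9** *Under either hypothesis of Theorem 8, for every $\tau$ and $0<\delta<1/2$ there is an approximate belief state $\tilde\sigma$ with*
$$E\,D[\sigma^{(\tau\bullet)}\|\tilde\sigma]\le\delta.$$
*It is determined by the last $O(\log(n/\delta))$ slices of evidence. It can be sampled, and its probability at any state evaluated, in time polynomial in $n/\delta$.*

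**Proof** Order the variables, and let
$$\pi_v=P[X_v^{(\tau)}\mid Y^{(<\tau)},X^{(\tau)}_{<v},Y^{(\tau)}_{>v}].$$
This is a mixture of rows of $\mathcal T_v$, or is $\lambda_v$ if $\tau=0$. Its entries are therefore at least $p$. Apply Theorem 8(ii), with exact sensors before $v$ and an uninformative sensor at $v$, to estimate $\pi_v$ with expected error $p\delta/(2n)$.

Let $\mu_v$ be a distribution nearest to the estimate in $\ell_1$ among those with entries at least $p$. This at most doubles the error, so
$$E\,D[\pi_v\|\mu_v]\le E\sum_a\frac{(\pi_v(a)-\mu_v(a))^2}{\mu_v(a)}\le\frac{E\|\pi_v-\mu_v\|_1}{p}\le\frac\delta n.$$
Conditioning $\pi_v$ on $Y_v^{(\tau)}$ gives $\sigma^{(\tau\bullet)}[X_v\mid X_{<v}]$. Define $\tilde\sigma[X_v\mid X_{<v}]$ by conditioning $\mu_v$ in the same way. Fact 1(c) and the chain rule give the bound. Sampling or evaluation takes $n$ calls to the algorithm. ∎

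### 5.3 Scope of the hypothesis

Quite different processes pass the test. In each of the following examples, $\alpha$ is a sufficiently small constant.

*Weak coupling and arbitrary sensors.* Suppose each table is within $\alpha$ of one that reads a single parent, and distinct variables read distinct parents. One transition then maps any product to within $O(\alpha)$ of a product on each ball of radius $R$.

*Arbitrary noisy dynamics and accurate sensors.* Suppose each sensor reports a value of its variable, and is correct with probability at least $1-\alpha$. Each $\psi_v^{(t\bullet)}$ is then within $O(\alpha)$ of a point mass, and a transition maps point masses to products.

*Strong coupling and a largely hidden state.* Suppose the dynamics preserve $\lambda$, as a local bijection followed by symmetric noise preserves the uniform distribution. If all sensor likelihood ratios are within $\alpha$ of $1$, the monitor's marginals stay within $O(\alpha)$ of $\lambda$ for $R$ steps. One may also let the bijection be controlled by a second group of variables, which evolve among themselves and are observed exactly.

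The test is no longer reliable if we replace the lattice by an arbitrary graph of bounded degree. There the process has room to amplify a discrepancy too small to be seen locally. In the next statement, balls are taken in the undirected graph of parent relations.

**Proposition 10** *Fix $p<1/6$, a radius $R$ and an integer $c$. Let $b_*=\sqrt{(1-6p)/(1-2p)}$, and fix $\nu$ with $0<1-2\nu<(1-2p)b_*$. Consider any system of three-bit parity checks in which each bit occurs at most $c$ times. There is a binary DBN of linear size and degree at most $c+4$, with uniform prior and table entries at least $p$, such that:*

*(a) the factored monitor loses nothing on any ball of radius $R$, at any time;*

*(b) computing its filtering marginals at a certain constant time is equivalent to computing the posterior marginals of uniformly random bits from their parity checks, each flipped independently with probability $\nu$.*

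**Proof** Source variables are fresh uniform bits at each step. Every other variable is a gate applied to the previous slice, with its result flipped with probability $p$ unless stated otherwise.

Let $\ell\ge4$ be a power of two larger than any ball of radius $R$ at this degree. Place $\ell$ sources on a cycle and compute the parity of each adjacent pair. Combine these parities by a balanced binary tree of parity gates. The sources cancel, so the result has bias $P[0]-P[1]=(1-2p)^{2\ell-1}>0$.

Feed independent copies of this device into a balanced tree of three-input majority gates. Each level maps a bias $b$ to $(1-2p)(3b-b^3)/2$, and the iterates of this map converge to $b_*$. At some constant depth the root has bias $b$ with $(1-2p)b>1-2\nu$. Call such a root a *mask*.

For each bit of the parity system, add a source and a noisy copy of it. For each check, add the parity of its three sources and a private mask. Give this gate the flip probability $p'\ge p$ for which $(1-2p')b=1-2\nu$. Observe these gates exactly, and observe nothing else.

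Under a uniform belief, one transition leaves any set of fewer than $\ell$ variables independent and uniform. The observed variables have no children, so the monitor's belief about all parents stays uniform. This proves (a).

In the true process, once the trees have filled, the current readings are the required noisy checks of the preceding source bits. Earlier readings depend on disjoint sets of nodes. The posterior bias of each noisy copy is $1-2p$ times that of its source, and the other unobserved variables are independent of the readings. This proves (b). ∎

Noisy parity problems of this kind are conjectured to be hard [1]. The amplification step resembles the use of weakly biased noise as a resource in [2].

## 6 Conclusion and extensions

We have shown that, for noisy time-invariant lattice DBNs with a product prior and single-variable sensors, approximate factorization has a threshold. If the belief state is close enough to a product on one finite scale, then inference to any expected accuracy takes polynomial time, for all network sizes and all times. The factored monitor serves both as a test for this property and as the reference from which the accurate answer is computed.

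The closest work in filtering is that of Rebeschini and van Handel [15, 16]. They prove dimension-free bounds for block filters under assumptions of weak interaction. Their results cover continuous variables and hold for every observation sequence, whereas ours hold in expectation for finite variables. Rimella and Whiteley [18] obtain related bounds for factorial hidden Markov models, and Pfeffer [14] explains the accuracy of factored monitoring through approximate separability of the tables. El Alaoui and Montanari [7] show, without weak interactions, that local estimators are asymptotically optimal for static problems on amenable graphs. Their result uses randomly revealed labels and averages over vertices.

For processes without observations, Marcovici and Taati [8] use entropy to prove exponential ergodicity when a noisy cellular automaton preserves a product measure. Bérard [3] gives a finite-size criterion for exponential ergodicity in one dimension.

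Several of our tools have earlier sources. Nelson, Rajakumar and Gullans [11] use the relative entropy of a region conditioned on its complement, and inclusion–exclusion over blocks, to analyze noisy quantum circuits. Theorem 6 follows the pattern of their bound, and a polynomial-time sampler for such circuits appears in [12]. The reference state in [11] is fixed and is preserved by every gate. Ours depends on the evidence and is preserved only locally, approximately and on average, which is why Lemma 2 is needed. The use of a linear program over a tree of pairs comes from Moitra [9]. Exchanging a region between two copies of a system is standard in statistical mechanics [4]. The cancellation of the normalizer under the true evidence is familiar from planted models [13].

Three questions remain open. The first is quantitative. For fixed $d$ and $m$, our threshold for the test is exponentially small in a polynomial in $1/p$, and we have not estimated the further loss in Lemma 4. The second is whether the product reference can be replaced by one with overlapping clusters, which would admit beliefs with substantial correlation everywhere. The third is whether the bounds can be made to hold for each sequence of evidence, under a correspondingly stronger test.
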